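# A Square-Root Law for Multi-Agent Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many episodes $N$ agents acting in one common environment need in order to improve a smooth policy until it is $\epsilon$-stationary. At any fixed horizon the answer is
$$\min\{N\epsilon^{-3},\ \sqrt N\,\epsilon^{-4}\},$$
for every $N$ and every small $\epsilon$. The variance of the joint policy gradient grows linearly in $N$, yet we prove that independent REINFORCE needs only $\mathcal O(\sqrt N\epsilon^{-4})$ episodes. This holds under arbitrary coupling and partial observability, and can be far fewer episodes than there are agents. Our matching lower bound applies to every algorithm, including centralized ones that know the policy class, play arbitrary actions and reuse all data. Thus momentum-based variance reduction is optimal when $N\le\epsilon^{-2}$, where coupling forces a linear slowdown. For larger teams, plain REINFORCE is optimal.

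## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), each agent controls its own policy, the environment responds to the joint action, and the team maximizes the average of private returns. Policy gradient methods suit this problem because an agent can estimate its block of the gradient from its own actions and the team return (Peshkin et al. 2000). Their main difficulty is credit assignment. One number must guide $N$ agents, and the variance of the joint estimator grows with $N$ (Lowe et al. 2017; Kuba et al. 2021).

Variance reduction is the natural response. For one agent it lowers the cost of reaching an $\epsilon$-stationary point from $\epsilon^{-4}$ to $\epsilon^{-3}$ (Huang et al. 2020). Jiang et al. (2022) brought it to networks with `MDPGT` and obtained $\mathcal O(N^{-1}\epsilon^{-3})$ trajectories per agent. Their formulation has coupled dynamics. Their analysis, however, gives each agent an independent trajectory governed by its own policy, and drives the parameters to consensus. The coupled problem therefore leaves a question:

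> *What is the optimal sample complexity of policy optimization when agents affect one another, and does variance reduction attain it?*

We answer it for algorithms that must return a stationary policy without losing a fixed fraction of the return range relative to the initial policy. Table 1 compares the rates.

1. We prove that independent REINFORCE needs $\mathcal O(\sqrt N\epsilon^{-4})$ episodes (Theorem 1). Bounded returns limit the damage that gradient noise can do, and the limit is the square root of what the usual variance bound allows.
2. We prove that every algorithm needs $\tilde\Omega(\min\{N\epsilon^{-3},\sqrt N\epsilon^{-4}\})$ episodes (Theorem 3). For $N\ge\epsilon^{-4}$ no logarithm is lost.
3. We adapt known momentum arguments to obtain $\mathcal O(N\epsilon^{-3})$ (Theorem 2). This completes the characterization and shows that variance reduction stops helping at $N\approx\epsilon^{-2}$.

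*Table 1: Sample complexity at a fixed horizon.*

| Result | Complexity | Coupled dynamics | Assumes bounded importance-weight variance |
|---|---|---|---|
| `MDPGT` (Jiang et al. 2022) | $\mathcal O(N^{-1}\epsilon^{-3})$ per agent | ✗ | ✓ |
| REINFORCE, standard analysis¹ | $\mathcal O(N\epsilon^{-4})$ | ✓ | ✗ |
| Momentum (Theorem 2) | $\mathcal O(N\epsilon^{-3})$ | ✓ | ✗ |
| **REINFORCE (Theorem 1)** | $\mathcal O(\sqrt N\epsilon^{-4})$ | ✓ | ✗ |
| **Every algorithm (Theorem 3)** | $\tilde\Omega(\min\{N\epsilon^{-3},\sqrt N\epsilon^{-4}\})$ | ✓ | ✗ |

¹ The analysis of Yuan, Gower and Lazaric (2022), with variance $\mathcal O(N)$ and smoothness $\mathcal O(1)$.

**Related Works.** Barakat, Fatkhullin and He (2023) and Paczolay et al. (2024) obtain the single-agent $\epsilon^{-3}$ rate without assuming bounded importance-weight variance. The lower bounds of Arjevani et al. (2023) and Paczolay et al. (2024) are for oracle models and do not involve teams. Faster rates are known under additional hypotheses: uniformly bounded importance-weight variance (Montenegro et al. 2026) or gradient domination (Cesani, Papini and Restelli 2026). For Nash equilibria of tabular potential games, Song, Mei and Bai (2022) give a sample bound linear in $N$ and cubic in $1/\epsilon$. Alatur, Barakat and He (2024) obtain a $\sqrt N$ dependence in the number of iterations with exact gradients.

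The closest idea to Theorem 1 comes from zeroth-order optimization, where the effective rank or trace of the Hessian can replace the dimension (Malladi et al. 2023; Yue et al. 2023). Those works assume that this quantity is small. We make no such assumption, and use a second-moment computation of the kind used in high-dimensional testing (Ingster and Suslina 2003). Our lower bound borrows sequentially revealed directions from Carmon et al. (2020), and averaging over players and alternating registers from Babichenko and Rubinstein (2020). Its use of parities is in the spirit of the XOR lemma (Yao 1982).

## 2 Preliminaries

### 2.1 MARL Formulation

An episode has $H$ steps. At step $h$, agent $i$ receives an observation $o^i_h$, for example the global state. It draws an action $a^i_h$ from a positive density $\pi^i_{\mathbf x^i}(\cdot\mid o^i_h)$, independently of the other agents given the past. Here $\mathbf x^i\in\mathbb R^{d_i}$ and $\mathbf x=(\mathbf x^1,\dots,\mathbf x^N)$.

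The environment generates rewards and observations from an unknown kernel. The kernel may depend on the whole joint history, but not directly on $\mathbf x$. Agent $i$ observes its own return $R^i$, discounted or not, normalized to $[0,1]$. The objective is
$$J(\mathbf x)=\mathbb E_{\mathbf x}[R],\qquad R=\frac1N\sum_{i=1}^NR^i .$$

Given an initial parameter $\mathbf x_0$, an algorithm must return $\tilde{\mathbf x}$ with
$$\mathbb E\|\nabla J(\tilde{\mathbf x})\|\le\epsilon\qquad\text{and}\qquad \mathbb EJ(\tilde{\mathbf x})\ge J(\mathbf x_0)-\zeta. \tag{1}$$
The second condition prevents an algorithm from making the gradient small by moving to a flat region of poor policies. Our upper bounds allow any $\zeta\in(0,1]$. Our lower bound takes $\zeta=1/100$.

### 2.2 Decentralized Policy Gradient

For a joint trajectory $\tau$, the REINFORCE estimator (Williams 1992) has blocks
$$\mathbf g^i(\tau|\mathbf x)=R\sum_{h=1}^H\nabla\log\pi^i_{\mathbf x^i}(a^i_h\mid o^i_h),$$
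and $\mathbb E_{\mathbf x}\mathbf g(\tau|\mathbf x)=\nabla J(\mathbf x)$. The joint importance weight is
$$W(\tau|\mathbf x',\mathbf x)=\prod_{i,h}\frac{\pi^i_{\mathbf x'^i}(a^i_h\mid o^i_h)}{\pi^i_{\mathbf x^i}(a^i_h\mid o^i_h)} .$$

## 3 Algorithmic Framework

Both algorithms return $\tilde{\mathbf x}=\mathbf x_k$ for an index $k$ drawn uniformly from $\{0,\dots,K-1\}$.

**Algorithm 1: Independent REINFORCE.** For $k=0,\dots,K-1$:

1. Play one episode $\tau_k$ with $\mathbf x_k$ and average the private returns.
2. Each agent sets $\mathbf x^i_{k+1}=\mathbf x^i_k+\eta\,\mathbf g^i(\tau_k|\mathbf x_k)$.

**Algorithm 2: Normalized momentum.** Let $\mathbf u_0$ be the average of $\lceil1/\beta\rceil$ independent estimators at $\mathbf x_0$. For $k=1,\dots,K$:

1. Each agent sets $\mathbf x^i_k=\mathbf x^i_{k-1}+\eta\,\mathbf u^i_{k-1}/\|\mathbf u_{k-1}\|$, with $0/0=0$.
2. Play one episode $\tau_k$ with $\mathbf x_k$ and compute $W_k=W(\tau_k|\mathbf x_{k-1},\mathbf x_k)$.
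3. Each agent sets
$$\mathbf u^i_k=\beta\,\mathbf g^i(\tau_k|\mathbf x_k)+(1-\beta)\big[\mathbf u^i_{k-1}+\mathbf g^i(\tau_k|\mathbf x_k)-W_k\,\mathbf g^i(\tau_k|\mathbf x_{k-1})\big].$$

The surrogate in Algorithm 2 is that of Cutkosky and Orabona (2019) and Huang et al. (2020). Normalizing the step to control importance weights follows Barakat, Fatkhullin and He (2023).

Algorithm 1 needs one network-wide scalar sum per episode. Algorithm 2 needs three, for $R$, $\log W_k$ and $\|\mathbf u_k\|^2$. On a connected communication graph, these sums can be computed along a spanning tree.

## 4 Theoretical Convergence

We use one standard assumption. Other finite bounds reduce to it by rescaling the parameters. All proofs are in the supplementary materials.

**Assumption 1.** Each $\log\pi^i_{\mathbf x^i}(a\mid o)$ is twice continuously differentiable in $\mathbf x^i$, with $\|\nabla\log\pi^i\|\le1$ and $\|\nabla^2\log\pi^i\|\le1$.

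### 4.1 Main Results

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon,\zeta\in(0,1]$. Run Algorithm 1 with $\eta=\zeta\epsilon^2/(21H^{5/2}\sqrt N)$ and $K=\lceil 2/(\eta\epsilon^2)\rceil$. It satisfies (1) using*
$$\mathcal O\big(H^{5/2}\zeta^{-1}\sqrt N\,\epsilon^{-4}\big)\ \text{episodes}.$$

**Theorem 2.** *Under the same hypotheses, run Algorithm 2 with $\beta=\zeta^2\epsilon^2/(200NH)$, $\eta=\beta/(6H)$ and $K=\lceil2/(\eta\epsilon)\rceil$. It satisfies (1) using $\mathcal O(H^2\zeta^{-2}N\epsilon^{-3})$ episodes.*

In the next theorem the learner may be centralized, randomized and computationally unbounded. It knows the policy class and may play any joint action in each episode.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $N\ge1$ and $0<\epsilon\le10^{-6}$, there are a policy class satisfying Assumption 1 and a finite family of one-state, one-step environments with a common Bernoulli reward, such that every $K$-episode learner satisfying (1) with $\mathbf x_0=0$ and $\zeta=1/100$ on the whole family has*
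$$K+1\ \ge\ \frac{c\,\min\{N\epsilon^{-3},\ \sqrt N\epsilon^{-4}\}}{\log^{16}(2N/\epsilon)} .$$
*If $N\ge\epsilon^{-4}$, then $K\ge c\sqrt N\epsilon^{-4}$.*

Idle steps embed these environments in any horizon, so the three theorems give the following.

**Corollary 1.** *For fixed $H$ and $\zeta=1/100$, the minimax number of episodes for (1) under Assumption 1 is*
$$\tilde\Theta\big(\min\{N\epsilon^{-3},\ \sqrt N\epsilon^{-4}\}\big).$$

**Remark 1.** The square root has a simple source. A centered perturbation of size $\eta$ changes an agent's *average* action distribution by only $\mathcal O(\eta^2)$. The changes of $N$ agents add in squares, so a bounded return moves by $\mathcal O(\sqrt N\eta^2)$. The usual smoothness argument charges $N\eta^2$. Lemma 2 makes this precise for REINFORCE steps, whose blocks are neither independent nor centered.

**Remark 2.** The hard instances reveal a sequence of secret vectors, each through a faint signal. The next signal appears only when the agents collectively display parities of the current secret. Partial knowledge of a secret says almost nothing about these parities, so each stage costs about $N\epsilon^{-2}$ episodes. A bounded reward has room for about $\min\{\epsilon^{-1},\epsilon^{-2}/\sqrt N\}$ stages. A separate construction handles teams so large that this number is below one.

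Even without the second condition in (1), coupling rules out both a linear speedup and an $\epsilon^{-3}$ rate that is uniform in $N$.

**Proposition 1.** *If $N\le(80\epsilon)^{-2}$, achieving $\mathbb E\|\nabla J(\tilde{\mathbf x})\|\le\epsilon$ under Assumption 1 requires $\Omega(N\epsilon^{-2})$ episodes in the worst case.*

**Implication for Global Optimality.** The square-root law extends to the team optimum under gradient domination.

**Corollary 2.** *Let Assumption 1 hold, and suppose $\sup J-J(\mathbf x)\le D\|\nabla J(\mathbf x)\|$ for all $\mathbf x$, where $D\ge1$. For $\epsilon\le1$, Algorithm 1 with $\eta=\epsilon^2/(14D^2H^{5/2}\sqrt N)$ reaches $\mathbb EJ(\mathbf x_K)\ge\sup J-\epsilon$ after $K=\mathcal O(D^4H^{5/2}\sqrt N\epsilon^{-3})$ episodes.*

## 5 Conclusions

We have characterized how the cost of policy optimization in a coupled team depends on the number of agents and the accuracy. Momentum is optimal up to $N\approx\epsilon^{-2}$, and independent REINFORCE is optimal beyond. The lower bound is a worst case over smooth policy classes, so particular classes or local reward structures may be easier. Three questions remain open: the optimal dependence on $H$, the exact logarithmic factors, and the minimax rate when the return of the output is unconstrained.

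## Supplementary Materials

### Auxiliary Lemmas and Their Proof

Number the $NH$ decisions of an episode by $m=1,\dots,NH$, first by step and then by agent. Let $i(m)$ be the deciding agent. Let $\mathcal F_m$ contain everything generated before action $m$, including its observation, and let $\psi_m$ be the score $\nabla\log\pi^{i(m)}$ of that action at $\mathbf x$.

We have $\|\psi_m\|\le1$ and $\mathbb E[\psi_m\mid\mathcal F_m]=0$. Orthogonality of martingale differences gives $\mathbb E\langle\mathbf y,\mathbf g\rangle^2\le\sum_m\|\mathbf y^{i(m)}\|^2=H\|\mathbf y\|^2$ for every $\mathbf y$. The same orthogonality and the triangle inequality give the other two bounds in
$$\mathbb E[\mathbf g\mathbf g^\top]\preceq H\mathbf I,\qquad \mathbb E\|\mathbf g\|^2\le NH,\qquad\|\mathbf g^i\|\le H. \tag{2}$$

For a displacement $\mathbf v$, let $w_m$ be the likelihood ratio of action $m$ under $\mathbf x+\mathbf v$ against $\mathbf x$. In this subsection we write
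$$W_m=\prod_{m'\le m}w_{m'},\qquad W=W_{NH},\qquad\rho_m=w_m-1-\langle\mathbf v^{i(m)},\psi_m\rangle .$$
Under $\mathbf x$ we have $\mathbb E[w_m\mid\mathcal F_m]=1$, $\mathbb E[\rho_m\mid\mathcal F_m]=0$ and $\mathbb E[W\mid\mathcal F_m]=W_{m-1}$.

**Lemma 1.** *If $4H\|\mathbf v\|^2\le1$, then $|\rho_m|\le2\|\mathbf v^{i(m)}\|^2$, $\mathbb EW_m^2\le3$ and $\mathbb E(W-1)^2\le8H\|\mathbf v\|^2$.*

*Proof.* Put $r=\|\mathbf v^{i(m)}\|\le1$. Assumption 1 gives $|\log w_m|\le r$ and $|\log w_m-\langle\mathbf v^{i(m)},\psi_m\rangle|\le r^2/2$. Since $|e^t-1-t|\le t^2$ for $|t|\le1$, we get $|\rho_m|\le2r^2$ and $|w_m-1|\le2r$.

Hence $\mathbb E[w_m^2\mid\mathcal F_m]\le1+4r^2$, and $\mathbb EW_m^2\le\exp(4H\|\mathbf v\|^2)$. Finally, use $\mathbb EW=1$ and $e^t-1\le2t$ on $[0,1]$. ∎

The next lemma replaces the usual smoothness inequality.

**Lemma 2.** *Let $\mathbf v$ be random, with $\mathbb E[\mathbf v\mathbf v^\top]\preceq\sigma^2\mathbf I$ and $\|\mathbf v^i\|\le r_i$ almost surely. If $r^2:=\sum_ir_i^2\le1/(4H)$, then*
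$$\big|\mathbb EJ(\mathbf x+\mathbf v)-J(\mathbf x)-\langle\nabla J(\mathbf x),\mathbb E\mathbf v\rangle\big|\le3H\sigma r+4\Big(H\sum_ir_i^4\Big)^{1/2}.$$

*Proof.* Draw a trajectory $\tau$ from $\mathbf x$, independently of $\mathbf v$. For fixed $\mathbf v$, the identity $W-1=\sum_mW_{m-1}(w_m-1)$ gives
$$J(\mathbf x+\mathbf v)-J(\mathbf x)-\langle\nabla J(\mathbf x),\mathbf v\rangle=\mathbb E_\tau[R(Z_1+Z_2)],$$
where
$$Z_1=\sum_m(W_{m-1}-1)\langle\mathbf v^{i(m)},\psi_m\rangle,\qquad Z_2=\sum_mW_{m-1}\rho_m .$$
The terms of $Z_2$ are martingale differences, so Lemma 1 gives $\mathbb E_\tau Z_2^2\le12H\sum_ir_i^4$.

For $Z_1$ we average over $\mathbf v$ before squaring. Define $\mathbf c(\tau)=\mathbb E_{\mathbf v}[(W-1)\mathbf v]$. Then
$$\mathbb E_{\mathbf v}Z_1=\sum_m\big\langle\mathbb E_\tau[\mathbf c^{i(m)}\mid\mathcal F_m],\psi_m\big\rangle .$$
Orthogonality and Jensen's inequality give $\mathbb E_\tau(\mathbb E_{\mathbf v}Z_1)^2\le H\,\mathbb E_\tau\|\mathbf c\|^2$.

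For fixed $\tau$ and every unit vector $\mathbf y$, Cauchy–Schwarz gives $\langle\mathbf y,\mathbf c\rangle^2\le\sigma^2\,\mathbb E_{\mathbf v}(W-1)^2$. The same bound therefore holds for $\|\mathbf c\|^2$. By Lemma 1,
$$\mathbb E_\tau(\mathbb E_{\mathbf v}Z_1)^2\le8H^2\sigma^2r^2 .$$
Since $R\in[0,1]$ does not depend on $\mathbf v$, the two second-moment bounds prove the claim. ∎

For deterministic $\mathbf v$ with $4H\|\mathbf v\|^2\le1$, Lemma 2 bounds the remainder by $7H\|\mathbf v\|^2$.

### Proof of Theorem 1

Condition on $\mathbf x_k$ and apply Lemma 2 to $\mathbf v=\eta\mathbf g$. By (2) we may take $\sigma=\eta\sqrt H$ and $r_i=\eta H$. The chosen step size satisfies $4\eta^2H^3N\le1$, so
$$\mathbb EJ(\mathbf x_{k+1})\ge\mathbb EJ(\mathbf x_k)+\eta\,\mathbb E\|\nabla J(\mathbf x_k)\|^2-7H^{5/2}\sqrt N\eta^2. \tag{3}$$
The subtracted term equals $\eta\zeta\epsilon^2/3$. Summing over $k$ and using $J\in[0,1]$ gives
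$$\mathbb E\|\nabla J(\tilde{\mathbf x})\|^2\le\frac1{\eta K}+\frac{\epsilon^2}3\le\epsilon^2 .$$
Since $K\eta\epsilon^2\le3$, inequality (3) also gives $\mathbb EJ(\mathbf x_k)\ge J(\mathbf x_0)-\zeta$ for all $k\le K$. ∎

### Proof of Corollary 2

Let $\Delta_k=\sup J-\mathbb EJ(\mathbf x_k)\in[0,1]$. By (3) and Jensen's inequality,
$$\Delta_{k+1}\le\Delta_k-\eta D^{-2}(\Delta_k^2-\epsilon^2/2).$$
The right side increases with $\Delta_k$ on $[0,1]$, so once $\Delta_k\le\epsilon$ this remains true. Before that time, $1/\Delta_k$ grows by at least $\eta/(2D^2)$ per step. Hence $K=\lceil2D^2/(\eta\epsilon)\rceil$ steps suffice. ∎

### Proof of Theorem 2

Put $\mathbf e_k=\mathbf u_k-\nabla J(\mathbf x_k)$ and $\mathbf d_k=\mathbf g(\tau_k|\mathbf x_k)-W_k\mathbf g(\tau_k|\mathbf x_{k-1})$. The conditional mean of $\mathbf d_k$ is $\nabla J(\mathbf x_k)-\nabla J(\mathbf x_{k-1})$. The map $\mathbf g(\tau|\cdot)$ is $H$-Lipschitz, so (2) and Lemma 1 give
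$$\mathbb E\|\mathbf d_k\|^2\le2H^2\eta^2+2NH^2\cdot8H\eta^2\le18NH^3\eta^2 .$$
The error $\mathbf e_k$ equals $(1-\beta)\mathbf e_{k-1}$ plus the centered version of $\beta\mathbf g(\tau_k|\mathbf x_k)+(1-\beta)\mathbf d_k$. Therefore
$$\mathbb E\|\mathbf e_k\|^2\le(1-\beta)\mathbb E\|\mathbf e_{k-1}\|^2+2\beta^2NH+36NH^3\eta^2=(1-\beta)\mathbb E\|\mathbf e_{k-1}\|^2+3\beta^2NH .$$
As $\mathbb E\|\mathbf e_0\|^2\le\beta NH$, induction gives $\mathbb E\|\mathbf e_k\|^2\le3\beta NH\le(\zeta\epsilon/8)^2$.

The deterministic case of Lemma 2 gives
$$J(\mathbf x_{k+1})\ge J(\mathbf x_k)+\eta\|\nabla J(\mathbf x_k)\|-2\eta\|\mathbf e_k\|-7H\eta^2 .$$
The last two terms cost at most $\eta\zeta\epsilon/3$ in expectation. Summing as in Theorem 1 proves both parts of (1). ∎

### Proof of Theorem 3

In every instance, a joint action $\mathbf a$ gives all agents the same Bernoulli reward with mean $f(\mathbf a)$. We write $[y]_a^b=\min\{b,\max\{a,y\}\}$. The letters $c,C$ denote positive absolute constants.

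An action consists of independent components of two kinds.

- A *bit* $a\in\{\pm1\}$ with parameter $\theta$ has probability $e^{a\theta}/(2\cosh\theta)$ and mean $\tanh\theta$. Its contribution to $\partial_\theta J$ is $\operatorname{sech}^2\theta\cdot\mathbb E\,\Delta f$, where $\Delta f=\frac12(f|_{a=1}-f|_{a=-1})$.
- A *real* component is a smooth function of the parameters plus standard logistic noise $\xi$. This noise is symmetric and subexponential, with variance below $4$. Its log-density has first and second derivatives bounded by $1$. Our rewards are Lipschitz in the real components, so we may differentiate through them under the expectation.

Call $\mathbf x$ *admissible* if $J(\mathbf x)\ge J(0)-1/25$ and $\|\nabla J(\mathbf x)\|\le4\epsilon$. All our instances satisfy
$$\sup J\le J(0)+1/500. \tag{4}$$
Under (1) and (4), Markov's inequality shows that the output is admissible with probability at least $1-\frac27-\frac14>0.4$.

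#### Large teams

**Lemma 3.** *If $\epsilon\le10^{-6}$ and $N\ge\epsilon^{-4}$, there is a family of instances requiring $K\ge c\sqrt N\epsilon^{-4}$.*

*Proof.* Agent $j$ has the scalar parameter $\theta_j=x^j/3$. It plays a bit $a_j$ with parameter $\theta_j$ and the real number $b_j=\log\cosh\theta_j+\xi_j$. This policy satisfies Assumption 1.

Put $\kappa=10^{-4}/\sqrt N$ and $\bar\epsilon=50\epsilon$. For a uniformly random $z\in\{\pm1\}^N$, let
$$f=\frac12+\Big[-\kappa\sum_jb_j\Big]_{-1/8}^{1/8}+\Big[\frac{\bar\epsilon}{\sqrt N}\sum_jz_ja_j\Big]_{-1/8}^{1/1000}\ \in\ \Big[\frac14,\frac34\Big].$$
Write $\mu_j=\tanh\theta_j$, $P=\kappa\sum_j\log\cosh\theta_j$ and $Q=\bar\epsilon\langle z,\mu\rangle/\sqrt N$. The two sums inside the clips have standard deviations at most $2\cdot10^{-4}$ and $5\cdot10^{-5}$. Thus $J$ is within $3\cdot10^{-4}$ of $\frac12+[-P]_{-1/8}^{1/8}+[Q]_{-1/8}^{1/1000}$.

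This proves (4), and shows that admissible points have $P\le0.05$ and $Q\ge-0.05$. Since $\log\cosh\theta_j\ge\mu_j^2/2$, they also have $\|\mu\|^2\le10^3\sqrt N$.

Suppose an admissible point has $Q\le1/2000$. For each $j$, Chebyshev's inequality shows that with probability at least $0.9$ the last clip is inactive for both values of $a_j$. Since $z_j\Delta f\ge0$ always,
$$\frac{\langle\nabla_\theta J,z\rangle}{\sqrt N}\ge0.9\,\bar\epsilon\Big(1-\frac{\|\mu\|^2}N\Big)-\kappa\|\mu\|>12\epsilon .$$
This contradicts $\|\nabla_\theta J\|=3\|\nabla_{\mathbf x}J\|\le12\epsilon$. Admissibility therefore implies the event
$$\|\mu\|^2\le10^3\sqrt N\quad\text{and}\quad\langle z,\mu\rangle\ge\sqrt N/(2000\bar\epsilon).$$

If the output were independent of $z$, Hoeffding's inequality would bound the probability of this event by $\exp(-c\sqrt N/\epsilon^2)$, with $c=5\cdot10^{-14}$. Its actual probability is at least $0.4$. Let $Y$ be the transcript, including the learner's randomness. Data processing gives
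$$I(z;Y)\ge0.4\,c\sqrt N/\epsilon^2-\log2 .$$

Flipping $z_j$ changes each reward mean by at most $2\bar\epsilon/\sqrt N$. By the chain rule for relative entropy, $I(z_j;Y\mid z_{-j})\le22K\bar\epsilon^2/N$. The $z_j$ are independent, so
$$I(z;Y)\le\sum_jI(z_j;Y\mid z_{-j})\le22K\bar\epsilon^2 .$$
Since $\sqrt N/\epsilon^2\ge10^{24}$, comparing the two bounds proves the lemma. ∎

#### The chain construction

Fix a smooth odd function $\phi:\mathbb R\to[-1,1]$ equal to $1$ on $[1/4,\infty)$, and put $\alpha=1/(32\|\phi'\|_\infty)<1$. For a large absolute constant $C_0$, set
$$q=\lceil C_0\log(2N/\epsilon)\rceil,\qquad n=4q^2N,\qquad\bar\epsilon=4000\,q^2\epsilon/\alpha,$$
$$\ell=q\max\{1,\bar\epsilon\sqrt n\},\qquad\delta=\ell/\sqrt n,\qquad\kappa=\bar\epsilon/\ell,\qquad\gamma=4q\ell\bar\epsilon,\qquad\omega=\frac1{4nq\delta}.$$
Assume for now that $\gamma\le10^{-6}$, and let $T=\lfloor10^{-5}/\gamma\rfloor$. Then
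$$\delta\le\tfrac12,\qquad\kappa\sqrt n\le1/q,\qquad\gamma=4qn\kappa\delta^2,\qquad\gamma\omega=\kappa\delta=\bar\epsilon/\sqrt n. \tag{5}$$

A quantity is *negligible* if its absolute value is at most $C(qN/\epsilon)^Ce^{-cq}$, with $c,C$ independent of $C_0$. Taking $C_0$ large makes it smaller than any prescribed power of $\epsilon/(qN)$.

**Policies.** There are $n$ *units*, and each agent controls $4q^2$ of them. Unit $j$ has two registers $r\in\{0,1\}$. A register has input parameters $\theta_{j,r,1},\dots,\theta_{j,r,q}$ and an output parameter $\theta_{j,r,0}$, each of which generates a bit $a_{j,r,l}$.

For one register, write $y_l=\tanh(\theta_l)/\delta$ and $X=\prod_{l=1}^q\phi(y_l)$, and define
$$U(\theta)=\sum_{l=1}^q\log\cosh\theta_l+\alpha\log\cosh\theta_0-\alpha\delta^2X\arctan y_0 .$$
Then $U(0)=0$ and $U\ge-2\alpha\delta^2$. Differentiation gives
$$\Big|\frac{\partial_{\theta_l}U}\delta-y_l\Big|\le\frac1{16}\quad(l\ge1),\qquad\frac{\partial_{\theta_0}U}{\alpha\delta}=y_0-\frac{1-\delta^2y_0^2}{1+y_0^2}\,X. \tag{6}$$

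Unit $j$ also plays the real number $b_j=U(\theta_{j,0})+U(\theta_{j,1})+\xi_j$. Agent 1 has one more parameter $\theta_*$ and plays a *clock* $s=(\theta_*+\xi_*)/\ell$.

All first and second partial derivatives of $U$ are bounded by an absolute constant. In the coordinates $\theta$, an agent's score therefore has norm $\mathcal O(q^{3/2})$. Its log-policy Hessian is block diagonal over units and has norm $\mathcal O(q)$. We take $\mathbf x=q^2\theta$, so Assumption 1 holds for large $C_0$. Admissible points then satisfy
$$\|\nabla_\theta J\|\le10^{-3}\alpha\bar\epsilon. \tag{7}$$

**Rewards.** Draw independent uniform secrets $z_1,\dots,z_T\in\{\pm1\}^{n\times q}$, with row parities $\bar z_{t,j}=\prod_lz_{t,j,l}$. Stage $t$ uses register $r=t\bmod2$ through the statistics
$$S_t=\omega\sum_{j=1}^n\sum_{l=1}^qz_{t,j,l}\,a_{j,r,l},\qquad B_t=\mathbb 1\Big\{\sum_{j=1}^n\bar z_{t,j}\,a_{j,r,0}\ge\frac{n\delta}8\Big\}.$$
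Define the following continuous windows, linear on the intervals not specified.

- For $1\le t<T$, $\chi_t$ is $1$ on $[t,t+1]$ and $0$ outside $(t-0.1,t+1.1)$.
- $\chi_T$ is $1$ on $[T,\infty)$ and $0$ on $(-\infty,T-0.1]$.
- For $1\le t\le T$, $p_t$ is $1$ on $[t-0.3,t+1.3]$ and $0$ outside $(t-0.4,t+1.4)$.
- $\chi_*$ is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$.

The reward mean is
$$f=\frac12+\Big[-\kappa\sum_jb_j\Big]_{-1/4}^{1/4}+\Gamma V,$$
where
$$\Gamma=\chi_*(s)\prod_{t=1}^T\big(1-\chi_t(s)(1-B_t)\big),\qquad V=\frac18+30\gamma[s]_{-2}^{T+1}+\gamma\sum_{t=1}^Tp_t(s)\sin S_t .$$

At most two windows $p_t$ are nonzero at once. Hence $|V-\frac18|\le4\cdot10^{-4}$ and $f\in[\frac14,\frac9{10}]$.

By (5) and symmetry of the noise, the clipped sum has expectation at most $\gamma$ everywhere, and expectation $0$ at $\theta=0$. At $\theta=0$ we also have $\Gamma=1$ except with negligible probability. Thus $J(0)\ge0.6245$ and $\sup J\le0.6255$, which proves (4).

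**Lemma 4.** *Under every admissible policy, $\Pr(B_T=1)\ge1/2$.*

*Proof.* Admissibility gives $J\ge0.5845$. By the preceding bounds, $\mathbb E\Gamma\ge2/3$ and the clipped sum has expectation at least $-0.041$.

Bernstein's inequality and (5) give $|\kappa\sum_j\xi_j|\le0.01$ except with negligible probability. Consequently $-\kappa\sum_j\mathbb Eb_j\in[-0.1,\gamma]$, and that clip is active with negligible probability. The components $b_j$ thus contribute $-\kappa\,\partial U$ to each partial derivative in a register, up to a negligible error.

Let $\bar s=\theta_*/\ell$ and $I=(\bar s-0.1,\bar s+0.1)$. The event $s\notin I$ has negligible probability. If $\bar s\ge T+0.1$, then $\Gamma\le B_T$ on $\{s\in I\}$ and we are done. Assume $\bar s<T+0.1$. We derive a contradiction.

Call $t$ *relevant* if $\chi_t$ is not identically zero on $I$. For relevant $t$ we have $I\subset[t-0.3,t+1.3]$. So $p_t=1$ on $I$, and all windows of other stages using the same register vanish there. Fix a relevant $t$ and drop the stage and register indices.

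*Step 1: the inputs align with the secret.* Let $l\ge1$, and let $S'$ be $S_t$ with the term $(j,l)$ removed. On $\{s\in I\}$, the bit $a_{j,l}$ has
$$\Delta f=\Gamma\gamma\,z_{j,l}\sin\omega\cos S' .$$
Moreover $\Gamma$ is independent of $S'$. Set
$$c_{j,l}=(1-\delta^2y_{j,l}^2)\,\frac{\sin\omega}\omega\,\mathbb E\Gamma\ \mathbb E\cos S'\ \in[-1,1].$$
For $0\le l\le q$, let $e_{j,l}$ be $|\partial_{\theta_{j,l}}J|/(\kappa\delta)$ plus a negligible amount covering the errors above. Equations (5)–(7) give
$$|y_{j,l}-z_{j,l}c_{j,l}|\le\frac1{16}+e_{j,l}\quad(l\ge1),\qquad\frac1n\sum_{j=1}^n\sum_{l=0}^qe_{j,l}^2\le(0.002\alpha)^2. \tag{8}$$

In particular, the average of $|y_{j,l}|$ over the inputs is at most $1.1$, so $|\mathbb ES_t|\le0.275$. Since $\operatorname{Var}S_t\le1/(16q\ell^2)$, we get $\mathbb ES'^2\le0.1$ and $\mathbb E\cos S'\ge0.95$.

Call unit $j$ *typical* if $e_{j,l}\le1/16$ for all $l\ge1$. By (8), at least $99\%$ of the units are typical. A typical unit has $|y_{j,l}|\le9/8$, so
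$$c_{j,l}\ge0.68\cdot0.99\cdot\tfrac23\cdot0.95\ge\tfrac38 .$$
Using (8) again gives $z_{j,l}y_{j,l}\ge1/4$. Hence $X_j=\bar z_j$ for every typical unit.

*Step 2: the outputs align with the parities.* On $\{s\in I\}$, the reward mean is nondecreasing in $\bar z_ja_{j,0}$, because $V>0$. By (6),
$$\bar z_jy_{j,0}\ \ge\ \frac{1-\delta^2y_{j,0}^2}{1+y_{j,0}^2}\,\bar z_jX_j-\frac{e_{j,0}}\alpha. \tag{9}$$
The fraction lies in $[0,1]$, so every unit satisfies $\bar z_jy_{j,0}\ge-1-e_{j,0}/\alpha$. A typical unit satisfies $\bar z_jy_{j,0}\ge\frac38-2e_{j,0}/\alpha$, by three cases.

- If $\bar z_jy_{j,0}>1$, there is nothing to prove.
- If $|y_{j,0}|\le1$, the fraction in (9) is at least $3/8$.
- If $\bar z_jy_{j,0}<-1$, then (9) gives $\bar z_jy_{j,0}\ge-e_{j,0}/\alpha$ and hence $e_{j,0}/\alpha>1$.

Averaging and using (8), we obtain $\frac1n\sum_j\bar z_jy_{j,0}\ge\frac14$. Hoeffding's inequality now gives $\Pr(B_t=0)\le e^{-\ell^2/128}$, which is negligible.

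*Step 3: the clock is not stationary.* Except with negligible probability, $s\in I$ and $B_t=1$ for all relevant $t$. On that event $\Gamma=\chi_*(s)$ throughout $I$. Since $\chi_*'\ge0$ and $\sum_t|p_t'|\le20$, we have $\partial_sf\ge10\gamma\Gamma$ there. Also $|\partial_sf|\le C$ almost everywhere. Therefore
$$\partial_{\theta_*}J=\ell^{-1}\,\mathbb E\,\partial_sf\ge6\gamma/\ell=24q\bar\epsilon,$$
which contradicts (7). ∎

#### The parities stay hidden

Put $M=\lfloor(16q\kappa\delta)^{-2}\rfloor=\lfloor N/(64\bar\epsilon^2)\rfloor\ge1$.

**Lemma 5.** *Let $z$ be uniform on $\{\pm1\}^{n\times q}$, with vector of row parities $\bar z$. Suppose a learner receives $M$ Bernoulli answers with means*
$$\lambda+\lambda'\gamma\sin(\omega\langle a,z\rangle).$$
*Here $a\in\{\pm1\}^{n\times q}$, $\lambda$ and $\lambda'$ are functions of earlier answers, with $|\lambda'|\le1$ and $\lambda\pm\lambda'\gamma\in[\frac14,\frac9{10}]$. Then the joint law of $\bar z$ and the answers is within total variation $n2^{1-q}$ of the product of its marginals.*

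*Proof.* Fix all rows except row $j$. For $w\in\mathbb C^q$, let $P_w\in\mathbb C^{\{0,1\}^M}$ be given by the product formula for the probabilities of answer sequences, with row $j$ replaced by $w$. This is an entire function of $w$, and $P_0$ is a probability distribution.

Take $w=tz_j$ with $t\in\mathbb C$ and $|t|\le2$. Compared with $w=0$, each argument of the sine moves by at most $2q\omega\le1$. Since $|\cos|\le2$ on the strip $|\operatorname{Im}|\le1$, each mean moves from a real number $p\in[\frac14,\frac9{10}]$ by some $d\in\mathbb C$ with $|d|\le4q\gamma\omega=4q\kappa\delta$.

Under $P_0$, the corresponding factor of $P_w/P_0$ has conditional second absolute moment
$$1+\frac{|d|^2}{p(1-p)}\le1+256(q\kappa\delta)^2\le1+\frac1M .$$
Consequently $\|P_w\|_1\le\sqrt e\le2$.

Define $\Phi(t)=\mathbb E_{z_j}[\bar z_jP_{tz_j}]$. The coefficient of $t^m$ in $P_{tz_j}$ is a polynomial of degree at most $m$ in $z_j$. It is orthogonal to the parity $\bar z_j$ when $m<q$, so $\Phi(t)/t^q$ is entire. The maximum principle on $|t|\le2$ gives $\|\Phi(1)\|_1\le2^{1-q}$.

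This norm is the total variation distance between the laws of the answers given $\bar z_j=1$ and given $\bar z_j=-1$. Average over the other rows conditionally on their parities, and change the parities one at a time. The laws of the answers under any two values of $\bar z$ are then within $n2^{1-q}$, which proves the lemma. ∎

#### Completion of the proof

**Case $\gamma\le10^{-6}$.** Suppose $K<MT$. Append one query drawn from the output policy. By Lemma 4, it has $B_T=1$ with probability at least $0.2$. Pad to $MT$ queries and divide them into $T$ consecutive batches of size $M$.

Consider a modified interaction that answers batch $t$ as if $B_{t'}=0$ for every $t'\ge t$. In that batch, $\Gamma=0$ whenever $s\ge t$. For $s<t$, all windows $p_{t'}$ with $t'>t$ vanish. So the first $t$ batches do not involve $z_{t+1},\dots,z_T$. They involve $z_t$ only in batch $t$, through the term $\Gamma p_t(s)\gamma\sin S_t$.

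Condition on the learner's randomness, on $z_1,\dots,z_{t-1}$, and on the earlier answers. Lemma 5 then applies to batch $t$. A query independent of $\bar z_{t'}$ has $B_{t'}=1$ with probability at most $e^{-\ell^2/128}$. Hence the probability that, for some $t$, a query in batch $t$ has $B_{t'}=1$ for some $t'\ge t$ is at most
$$T\big(n2^{1-q}+MTe^{-\ell^2/128}\big),$$
which is negligible.

The true and modified interactions can be coupled to agree until such a query occurs. In the true interaction, the appended query therefore has $B_T=1$ with negligible probability, a contradiction. We conclude that
$$K\ge MT\ge\frac{cN}{q^2\bar\epsilon^3\max\{1,\bar\epsilon\sqrt n\}}\ge\frac c{q^{11}}\min\{N\epsilon^{-3},\sqrt N\epsilon^{-4}\}.$$

**Case $\gamma>10^{-6}$.** Since $\gamma\le C\max\{q^4\epsilon,\ q^7\epsilon^2\sqrt N\}$, we have $N\ge c\,\epsilon^{-4}q^{-16}$. Put $\epsilon'=\max\{\epsilon,N^{-1/4}\}$. A learner satisfying (1) at accuracy $\epsilon$ also satisfies it at accuracy $\epsilon'$.

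If $\epsilon'\le10^{-6}$, Lemma 3 gives
$$K\ge c\sqrt N\min\{\epsilon^{-4},N\}\ge c\sqrt N\epsilon^{-4}q^{-16}.$$
Otherwise $N\le10^{24}$. Then $\sqrt N\epsilon^{-4}q^{-16}\le C$, and the claimed bound on $K+1$ is trivial for small $c$.

The last assertion of the theorem is Lemma 3. ∎

### Proof of Proposition 1

Agent $j$ has a scalar parameter $x^j$ and plays two independent signs $a_{j,1},a_{j,2}$ with means $\frac14\cos x^j$ and $\frac14\sin x^j$. Assumption 1 holds. For uniform $z\in\{1,2\}^N$ and $\nu=20\epsilon/\sqrt N$, let the common Bernoulli reward have mean
$$\frac12+\nu\sum_ja_{j,z_j}\in\Big[\frac14,\frac34\Big].$$

Suppose $K\le1/(44\nu^2)$. The transcript laws for two secrets differing in one coordinate have relative entropy at most $22K\nu^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

At every $x^j$, the two possible values of $(\partial_jJ)^2$ sum to $\nu^2/16$. Hence $\mathbb E\|\nabla J(\tilde{\mathbf x})\|^2\ge N\nu^2/64$. Since $\|\nabla J\|\le\nu\sqrt N/4$ everywhere,
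$$\mathbb E\|\nabla J(\tilde{\mathbf x})\|\ge\nu\sqrt N/16>\epsilon .$$
Thus more than $1/(44\nu^2)=\Omega(N\epsilon^{-2})$ episodes are necessary. ∎
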